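# Factorial Difference-in-Distances: The Effect of an Event That Reaches Every Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an event reaches every unit, difference-in-differences (DID) recovers only the difference between its effects on two groups. We show that the effects themselves can be identified with no control group, no measure of dose, and no restriction on the common trend. The key assumption is *attenuation*: one level of a baseline factor multiplies each unit's vector of effects by an unknown, unit-specific number in $[0,1]$. Suppose that pre-event data reveal the distribution of idiosyncratic noise, and that the factor is independent of the attenuated effects. The sharp identified set for the counterfactual trend is then the set of maximizers of a difference in mean distances. With two or more post-event measurements, it is a single point unless all moderated effects are proportional. The assumptions have a sharp testable implication, and no coordinate-free weakening of attenuation preserves identification. For bounded, one-sided effects, overlap can replace independence, which gives access to causal moderation without factorial parallel trends. We also give an estimator and conditions for its root-$n$ asymptotic normality.

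*Keywords:* causal moderation, missing intercept, optimal transport, panel data, parallel trends

## 1 Introduction

Famines, wars, pandemics and national reforms leave no unit unexposed. Researchers often study them by comparing before-after changes across the levels of a baseline factor $G$. Our running example is Cao, Xu and Zhang (2022), who compare mortality during China's Great Famine between counties with high and low social capital. Xu, Zhao and Ding (2026) name this design *factorial difference-in-differences* (FDID). They show that parallel trends makes the DID estimand equal to the difference between the event's effects on the two groups. Under a further assumption, factorial parallel trends, this difference is caused by $G$.

Neither result tells us what the event did. The same DID estimand is compatible with a famine that spared the better-protected counties and with one that devastated them. Xu et al. obtain the level of an effect by assuming that one group is unaffected, and they regard this as implausible for the famine. The obstacle is that the common trend absorbs any constant added to all effects.

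This paper recovers that constant. We assume that $G$ partly shields each unit: it scales the unit's effects toward zero by an unknown amount, which may depend on the unit in any way. Plot a county's mortality change in one famine year against its change in another. Shielding moves this point along a line toward the counterfactual trend. Counties whose famines peak in different years move along different lines, and these lines meet at the trend. We see each county at only one level of $G$, and with noise, so we observe none of the lines. Our main result is that the data nevertheless determine where they meet.

Specifically, replace the before-after change in the DID estimand by its distance from a candidate trend, after removing noise. The true trend maximizes this *difference-in-distances*, and the maximum equals the Wasserstein distance between the groups. Theorem 1 shows that these two facts exhaust the content of the model, and determines exactly when the maximizer is unique. Theorem 2 identifies the trend even when units select into $G$ on their effects. Theorem 3 gives root-$n$ estimation when all moderated effects are bounded away from zero, so that no unit need resemble a control.

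The paper adds to two literatures. The first concerns DID with an affected comparison group. Shahn and Hatfield (2024), Xu et al. (2026) and Zhang, Qin and Xu (2026) identify contrasts of effects. Fricke (2017) and Mealli and Viviens (2026) order or sign the group effects and obtain signs or one-sided bounds. Point identification has used an observed treatment or dose (de Chaisemartin and D'Haultfœuille, 2018; de Chaisemartin et al., 2024), or time-series information on aggregate shocks (Wolf, 2023; Matthes, Nagasaka and Schwartzman, 2025). To our knowledge, identification from a single event and an attenuating factor alone is new. The second literature concerns causal moderation. In our model, factorial parallel trends can be refuted, and we give two conditions that replace it.

Several of our tools are borrowed. Deconvolution of heterogeneous panel effects follows Arellano and Bonhomme (2012). D'Haultfœuille, Hoderlein and Sasaki (2023) identify a time trend from crossing distribution functions of an observed treatment. Concurrent lines appear as a model for interaction in Mandel (1961). Certifying an optimal coupling with a Lipschitz function is standard in optimal transport (Villani, 2009).

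Section 2 gives examples, and Section 3 sets up the problem. Sections 4 and 5 treat identification and estimation. Section 6 relaxes the assumptions, Section 7 works through a numerical case, and Section 8 gives advice for practice. Proofs are in the Supplementary Materials.

## 2 Examples of Attenuation

Throughout, $G=0$ is the shielded level. In the running example it denotes high social capital.

*Unobserved dose.* County $i$ would suffer a food shortfall $q_i(g)$ at level $g$, and the effect on mortality in year $t$ is $\beta_{it}q_i(g)$. Neither $q_i(g)$ nor $\beta_{it}$ is observed, and they may be arbitrarily dependent. Attenuation holds if $0\le q_i(0)\le q_i(1)$. This is the monotonicity condition of Angrist and Imbens (1995), for a treatment that the researcher never sees.

*Contaminated controls.* A policy targets group 1, but each unit in group 0 receives an unknown fraction of the effect it would have had if targeted. Canonical DID is the case where every fraction is zero.

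*Failures.* Attenuation fails if $G$ changes the timing of a unit's response as well as its size. Section 6.1 addresses this case. It also fails if the event has an additional component that is identical for all units and untouched by $G$. No comparison across units can detect such a component, and our method counts it as trend.

## 3 FDID with Several Post-Event Measurements

### 3.1 Observed data

Units $i=1,\dots,n$ are independent draws from a population. Each has a baseline factor $G_i\in\{0,1\}$, with $p_g=\mathbb P(G_i=g)>0$, and a before-after change
$$\Delta Y_i=Y_{i,\rm post}-Y_{i,\rm pre}\in\mathbb R^d .$$
The coordinates may be $d$ post-event years, each compared with one reference year, or $d$ different outcomes. We also observe a *placebo change* $\Delta Y_i^{\rm p}\in\mathbb R^d$, computed in the same way on a window that ends before the event. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm.

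### 3.2 Potential outcomes and estimands

Following Xu et al. (2026), write $Y_{it}(g,z)$ and $\Delta Y_i(g,z)$ for potential outcomes and changes at factor level $g$ and exposure $z$. All have finite means, and we place no restriction on their range. The effect of the event on unit $i$ at level $g$ is
$$\tau_i(g)=Y_{i,\rm post}(g,1)-Y_{i,\rm post}(g,0)\in\mathbb R^d .$$

**Assumption 1 (Canonical assumptions).** (i) Every unit is exposed, so $Y_{it}=Y_{it}(G_i,1)$. (ii) Pre-event outcomes do not depend on $z$. (iii) $\mathbb E[\Delta Y_i(G_i,0)\mid G_i=g]$ equals the same vector $c$ for $g=0,1$.

We call $c$ the *counterfactual trend*. With $\epsilon_i=\Delta Y_i(G_i,0)-c$, we have
$$\Delta Y_i=c+\tau_i(G_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid G_i]=0. \tag{1}$$

**Definition 1 (Estimands).** The effect of the event on group $g$ is $\tau_{Z\mid G=g}=\mathbb E[\tau_i(g)\mid G_i=g]$. Its overall effect is $\tau_Z=\mathbb E[\tau_i(G_i)]$. The causal moderation is $\tau_{\rm cm}=\mathbb E[\tau_i(1)-\tau_i(0)]$.

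By (1),
$$\tau_{Z\mid G=g}=\mathbb E[\Delta Y_i\mid G_i=g]-c,\qquad \tau_Z=\mathbb E[\Delta Y_i]-c. \tag{2}$$
The DID estimand $\tau_{\rm did}=\tau_{Z\mid G=1}-\tau_{Z\mid G=0}$ cancels $c$. Our task is to identify $c$.

### 3.3 The difference-in-distances

Assumption 2 below separates noise from heterogeneity in effects.

**Assumption 2 (Stable noise).** For $g=0,1$, conditional on $G_i=g$:

(i) $\epsilon_i$ is independent of $\tau_i(g)$;

(ii) $\epsilon_i$ has the same law as $\epsilon_i^{\rm p}=\Delta Y_i^{\rm p}-\mathbb E[\Delta Y_i^{\rm p}\mid G_i]$;

(iii) the characteristic function $\varphi_g$ of this law is nonzero almost everywhere.

The placebo change is centered, so we extrapolate no past trend. The noise may differ between groups and be correlated across coordinates. Section 6.2 lets it differ across units.

Let $P_g$ be the law of $c+\tau_i(g)$ given $G_i=g$, with characteristic function $\chi_g$. Let $\psi_g$ be the characteristic function of $\Delta Y_i$ given $G_i=g$. Then $\chi_g=\psi_g/\varphi_g$ almost everywhere, and $\chi_g$ is continuous. Hence Assumptions 1–2 identify $P_0$ and $P_1$.

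**Definition 2 (Difference-in-distances).** For $\theta\in\mathbb R^d$, let
$$Q(\theta)=\int\|x-\theta\|\,dP_1(x)-\int\|x-\theta\|\,dP_0(x).$$
Let $\mathcal W=\min\mathbb E\|X_1-X_0\|$ be the Wasserstein distance, where the minimum is over all couplings of $X_0\sim P_0$ and $X_1\sim P_1$.

The minimum is attained (Villani, 2009, Theorem 4.1). By the triangle inequality, $Q(\theta)\le\mathcal W$ for every $\theta$.

## 4 Identification

We identify $c$ first under independence and then under overlap. We then show that two of the assumptions cannot be relaxed much.

### 4.1 Identification under effect independence

**Assumption 3 (Attenuation).** $\tau_i(0)=A_i\tau_i(1)$ for a random scalar $A_i\in[0,1]$.

The law of $A_i$ and its dependence on $\tau_i(1)$ are unrestricted. In particular, $G$ need not preserve the ranking of units. We call unit $i$ *moderated* if $\tau_i(0)\ne\tau_i(1)$.

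**Assumption 4 (Effect independence).** $\tau_i(0)$ is independent of $G_i$.

Assumption 4 follows from independence between $G_i$ and $\{\Delta Y_i(g,z)\}_{g,z}$, which is the sufficient condition for factorial parallel trends in Xu et al. (2026). Assumptions 3–4 both hold automatically with a clean control group, where $\tau_i(0)=0$.

Theorem 1 below is our main result. Let $\Theta$ be the sharp identified set, that is, the set of values of $c$ in all models that satisfy Assumptions 1–4 and generate the observed distribution.

**Theorem 1.** Suppose Assumptions 1–2 hold.

(i) $\Theta=\{\theta:Q(\theta)=\mathcal W\}$. Thus the data are compatible with Assumptions 3–4 if and only if $Q$ attains $\mathcal W$.

Suppose Assumptions 3–4 also hold.

(ii) If the signed measure $P_1-P_0$ is not concentrated on a line, then $Q$ has a unique maximizer and
$$c=\arg\max_\theta Q(\theta).$$
Hence $\tau_Z$, both $\tau_{Z\mid G=g}$, and the law of the effects in each group are identified. The condition on $P_1-P_0$ fails if and only if the effects $\tau_i(1)$ of the moderated units in group 1 are almost surely multiples of one fixed vector.

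(iii) Suppose $P_1-P_0$ is nonzero and concentrated on a line $\{x_0+sv:s\in\mathbb R\}$, with $\|v\|=1$. Let $D(y)=(P_0-P_1)\{x_0+sv:s\le y\}$. Then
$$\Theta=\big\{x_0+sv:\ \sup\{y:D(y)<0\}\le s\le\inf\{y:D(y)>0\}\big\},$$
where $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. If $P_1=P_0$, then $\Theta=\mathbb R^d$.

Part (iii) covers $d=1$. If the famine raises mortality everywhere, then $D\ge0$, and one post-event measurement gives only a lower bound on its effect. Part (ii) shows that a second measurement can turn this half-line into a point.

To see why, take a contrast $u$, such as 1959 minus 1960. A county with $u^\top\tau_i(1)=0$ also has $u^\top\tau_i(0)=0$. However hard it is hit, it is a control for that contrast. Attenuation moves no county across zero, so the two distribution functions of $u^\top x$ cross at $u^\top c$. Varying $u$ recovers $c$.

**Remark 1.** In case (ii), $\tau_{Z\mid G=0}$ is identified, so the restriction that group 0 is unaffected becomes testable. The data also reveal which group is shielded, because reversing the labels violates the equality in part (i).

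### 4.2 Identification under overlap

Some link between the groups is indispensable: with $A_i=1$ and unrestricted selection, every trend fits the data. Independence is not indispensable, however. Assumption 5 below allows selection of any form and strength on the effects, provided it is not deterministic.

**Assumption 5 (Overlap and one-sided effects).**

(i) $0<\mathbb P\{G_i=1\mid\tau_i(0),\tau_i(1)\}<1$ almost surely.

(ii) The support of $\tau_i(1)$ is compact, lies in an open half-space $\{x:v^\top x>0\}$, and is not contained in one ray from the origin.

(iii) For some $\bar a\in[0,1)$, $\mathbb P\{A_i\le\bar a\mid\tau_i(1)\}>0$ almost surely.

Neither $v$ nor $\bar a$ need be known. In the running example, part (ii) holds if effects are bounded, cumulative excess mortality without shielding is bounded below by a positive number, and its timing varies across counties.

Let $M_g(u)=\min\{u^\top x:x\in\operatorname{supp}P_g\}$ and $\mathcal C=\{u:M_0(u)<M_1(u)\}$. Both are identified.

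**Theorem 2.** Under Assumptions 1–3 and 5, $c$ is the unique vector satisfying
$$u^\top c=M_1(u)\quad\text{for all $u$ in the boundary of }\mathcal C .$$
Hence $\tau_Z$, both $\tau_{Z\mid G=g}$, and the joint law of $(G_i,\tau_i(G_i))$ are identified.

Geometrically, $c$ is where common tangent hyperplanes of the two supports meet.

Theorem 2 also bears on causal moderation. Factorial parallel trends requires that each $\Delta Y_i(g,z)$ be mean independent of $G_i$. It implies $\tau_{Z\mid G=0}=\mathbb E[A_i\tau_i(1)\mid G_i=1]$, and therefore
$$u^\top\tau_{Z\mid G=0}\le\mathbb E[\max\{u^\top\tau_i(1),0\}\mid G_i=1]\quad\text{for all }u. \tag{3}$$
Both sides are now identified, and Section 7 shows that (3) can fail. Factorial parallel trends, which is untestable on its own, is thus refutable in this model.

To replace it, define the *response profile* $U_i=\tau_i(1)/\|\tau_i(1)\|$. If $A_i>0$, then $G$ does not change the profile. It acts as a baseline covariate that only the event reveals.

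**Corollary 1.** Suppose the assumptions of Theorem 2 hold and $A_i>0$. Then $\tau_{\rm cm}$ is identified under each of the following conditions:

(a) $\mathbb E[\tau_i(g)\mid G_i,U_i]=\mathbb E[\tau_i(g)\mid U_i]$ for $g=0,1$;

(b) $A_i=a(U_i)$ for an unknown function $a$.

Condition (a) allows unobserved confounders that can be recovered from the shape of the response. Condition (b) restricts the attenuation and adds no restriction on selection.

### 4.3 Limits of identification

A restriction on effects is a set $\mathcal R$ of permitted pairs $(\tau_i(0),\tau_i(1))$. Call it *coordinate-free* if $(x,y)\in\mathcal R$ implies $(Lx,Ly)\in\mathcal R$ for every invertible matrix $L$. Such a restriction does not depend on units of measurement, or on whether outcomes are recorded annually or cumulatively. Attenuation is coordinate-free. Proposition 1 below shows that it is maximal among such restrictions, and that some information on the noise is needed.

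**Proposition 1.** Let $d\ge2$.

(i) Replace Assumption 3 by any strictly weaker coordinate-free restriction. Then there are two models satisfying it and Assumptions 1, 2 and 4, with the same observed distribution and different $c$, in which $P_1-P_0$ is not concentrated on a line.

(ii) Without Assumption 2(ii), $c$ is not identified, even if $G_i$ is randomized, $A_i$ is a constant in $(0,1)$, and the effects are not all proportional.

## 5 Estimation

Recovering $P_g$ is an ill-posed problem, but smooth functionals of it can be estimated quickly (Butucea and Comte, 2009). The distance in $Q$ is smooth except at the origin. If moderated effects stay away from zero, we can smooth it there without moving the maximizer.

**Assumption 6 (Regularity).** $\Delta Y_i$ and $\Delta Y_i^{\rm p}$ have finite second moments. For known $0<r_{\min}<r_{\max}$, every moderated unit satisfies $r_{\min}\le\|\tau_i(0)\|\le\|\tau_i(1)\|\le r_{\max}$.

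Any valid bounds will do. Fix an infinitely differentiable function $k$ on $[0,\infty)$, with compact support in $(0,\infty)$, such that $-1<k'\le1$ everywhere and $k'=1$ on $[r_{\min},r_{\max}]$. With $\iota=\sqrt{-1}$, put
$$\rho(x)=k(\|x\|),\qquad w(t)=(2\pi)^{-d}\int e^{-\iota t^\top x}\rho(x)\,dx .$$
The function $w$ decays faster than any power of $\|t\|$.

In group $g$, let $\hat\psi_g$ be the empirical characteristic function of $\Delta Y_i$. Let $\hat\varphi_g$ be that of $\Delta Y_i^{\rm p}$ minus its group sample mean. In the spirit of Neumann (1997), we truncate their ratio: set $\hat\chi_g=\hat\psi_g/\hat\varphi_g$ where $|\hat\psi_g|<2|\hat\varphi_g|$, and $\hat\chi_g=0$ elsewhere.

**Definition 3 (Estimator).** Let $\hat c$ be a maximizer over $\mathbb R^d$ of the real-valued function
$$\hat Q(\theta)=\int e^{-\iota t^\top\theta}\{\hat\chi_1(t)-\hat\chi_0(t)\}\,w(t)\,dt,$$
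with $\hat c=0$ if there is none. Estimate the effects by substituting $\hat c$ and sample means into (2).

**Theorem 3.** Suppose Assumptions 1–4 and 6 hold, and $P_1-P_0$ is not concentrated on a line.

(i) $\hat c-c=O_p(a_n)$, where
$$a_n=\sum_{g=0,1}\int(1+\|t\|)^3|w(t)|\min\Big\{1,\frac1{\sqrt n\,|\varphi_g(t)|}\Big\}dt\ \longrightarrow\ 0 .$$

(ii) Suppose also that $\int(1+\|t\|)^3|w(t)|\,|\varphi_g(t)|^{-2}dt<\infty$ for $g=0,1$. Then
$$\sqrt n(\hat c-c)\ \Rightarrow\ N\Big(0,\ H^{-1}\Big\{\sum_{g}p_g^{-1}\operatorname{Var}(\xi_i\mid G_i=g)\Big\}H^{-1}\Big),$$
with $H$ and $\xi_i$ given in (A3) and (A6). The estimators of $\tau_Z$ and $\tau_{Z\mid G=g}$ are also root-$n$ consistent and asymptotically normal.

The condition in (ii) holds whenever $1/|\varphi_g|$ is bounded by a polynomial, as with Laplace or gamma shocks. The degree need not be known, and no bandwidth has to shrink with $n$. Subsampling then gives confidence intervals (Politis and Romano, 1994).

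For Gaussian noise, (i) gives a rate faster than every power of $1/\log n$. We do not claim that this rate is optimal. We also leave estimation under Theorem 2 open. It depends on the edges of supports, and we expect it to be slower.

## 6 Extensions

The identification results apply within strata of covariates, and to any two levels of a general factor $G$ that satisfy the assumptions. We focus here on relaxing Assumptions 2 and 3.

### 6.1 Approximate and period-specific attenuation

Attenuation is the case of equality in a triangle inequality. This suggests the sensitivity model
$$\mathbb E\big[\,\|\tau_i(0)\|+\|\tau_i(1)-\tau_i(0)\|-\|\tau_i(1)\|\ \big|\ G_i=1\big]\le\delta . \tag{4}$$

**Proposition 2.** (i) Fix any norm on $\mathbb R^d$, and use it in $Q$, $\mathcal W$ and (4). Under Assumptions 1, 2 and 4 and condition (4), the sharp identified set for $c$ is
$$\Theta_\delta=\{\theta:Q(\theta)\ge\mathcal W-\delta\}.$$

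(ii) For the Euclidean norm, in the setting of Theorem 1(ii), we have $\mathcal W>\|\tau_{\rm did}\|$. The set $\Theta_\delta$ is bounded for $\delta<\mathcal W-\|\tau_{\rm did}\|$, and its diameter is $O(\sqrt\delta)$ as $\delta\to0$.

Take the $\ell_1$ norm and $\delta=0$. Then (4) says only that each coordinate of the effect shrinks without changing sign, by a factor that may vary across periods. Since $Q$ is now a sum over coordinates, the identified set is the product of the one-dimensional sets in Theorem 1(iii). A coordinate is point identified if its moderated effects in group 1 come arbitrarily close to zero from both sides. For an event with winners and losers, proportionality may therefore be unnecessary.

Part (ii) also bounds the cost of ignoring noise, because its proof does not use Assumption 2. Computing $Q$ from the raw laws of $\Delta Y_i$ changes it by at most $\eta=\sum_g\mathbb E[\|\epsilon_i\|\mid G_i=g]$. Any maximizer of the raw criterion thus lies in $\Theta_{2\eta}$, whatever the dependence between noise and effects.

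### 6.2 Unit-specific noise

Volatile counties may also be the most vulnerable, which would violate Assumption 2(i). Proposition 3 below allows this.

**Proposition 3.** Suppose Assumption 1 holds and a latent type $\Lambda_i$ determines $(G_i,\tau_i(G_i))$. Given $\Lambda_i$, suppose that $\epsilon_i$ and the centered placebo changes $\epsilon_i^{{\rm p},1},\epsilon_i^{{\rm p},2},\dots$ are independent and identically distributed with mean zero. Then $P_0$ and $P_1$ are identified in each of the following cases:

(a) one placebo change is observed, and the noise is Gaussian with covariance $\Sigma(\Lambda_i)$;

(b) the whole sequence is observed, and the characteristic function of the noise given $\Lambda_i$ has no zeros.

The point identification results in Theorem 1(ii), Theorem 2 and Corollary 1 then hold without Assumption 2.

## 7 Numerical Illustration

Consider two famine years, no noise, and trend $c=(-1,-2)$. Half of the counties are hit early, with $\tau_i(1)=(8,2)$, and half are hit late, with $\tau_i(1)=(2,8)$. Social capital halves every effect, and the groups have equal size.

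**Table 1. Observed changes $\Delta Y_i$**

| Type (unobserved) | $G_i=1$ | $G_i=0$ |
|---|---|---|
| Early | $(7,0)$ | $(3,-1)$ |
| Late | $(1,6)$ | $(0,2)$ |

First let $G_i$ be independent of type. Then $\tau_{\rm did}=(2.5,2.5)$, which is half the effect on group 1. Taken separately, the two years give only $c_1\le0$ and $c_2\le-1$. Taken together, they give a criterion $Q$ with unique maximum $\mathcal W=\sqrt{17}$ at $(-1,-2)$. The group effects $(5,5)$ and $(2.5,2.5)$ follow from (2).

Now let early counties make up 10% of group 1 and 90% of group 0. Then $\tau_{\rm did}=(-1.1,6.1)$, so social capital appears harmful in the first year although it protects every county. The supports are unchanged, and Theorem 2 gives
$$-c_1+4c_2=-7,\qquad 4c_1-c_2=-2,$$
with solution $(-1,-2)$. The effects are $(2.6,7.4)$ in group 1 and $(3.7,1.3)$ in group 0. Inequality (3) fails at $u=(1,0)$, since $3.7>2.6$, which refutes factorial parallel trends. Either part of Corollary 1 returns the true $\tau_{\rm cm}=(2.5,2.5)$.

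## 8 Recommendations for Applied Researchers

First, keep the post-event periods separate and retain unit-level data. Averaging over years or within groups discards the variation that identifies the trend. This variation can be large. In the famine data, the standard deviation of county mortality rose from 2.94 per thousand in 1957 to 26.84 in 1960 (Xu et al., 2026, Supplementary Materials).

Second, argue for attenuation on the scale of the analysis. It is a substantive restriction, most credible when $G$ reduces the dose that a unit receives. Compare $\max Q$ with $\mathcal W$, and report $\Theta_\delta$ over a range of $\delta$. Passing this check does not rule out a uniform effect that $G$ leaves untouched.

Third, treat the effect of the event and the causal role of $G$ as separate questions. Table 2 lists what each requires.

**Table 2. Estimands and assumptions in addition to Assumption 1**

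| Estimand | Question in the running example | Assumptions |
|---|---|---|
| $\tau_{\rm did}$ | How did the toll differ between the groups? | None |
| $\tau_Z$, $\tau_{Z\mid G=g}$ | How large was the toll? | 2–4 with non-proportional moderated effects; or 2, 3 and 5 |
| $\tau_{\rm cm}$ | How much of it did social capital prevent? | Factorial parallel trends; or those of Corollary 1 |

## References

Angrist, J. D. and G. W. Imbens (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *Journal of the American Statistical Association* 90, 431–442.

Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79, 987–1020.

Butucea, C. and F. Comte (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15, 69–98.

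Cao, J., Y. Xu and C. Zhang (2022). Clans and calamity: How social capital saved lives during China's Great Famine. *Journal of Development Economics* 157, 102865.

de Chaisemartin, C., D. Ciccia, X. D'Haultfœuille and F. Knau (2024). Difference-in-differences estimators when no unit remains untreated. arXiv:2405.04465.

de Chaisemartin, C. and X. D'Haultfœuille (2018). Fuzzy differences-in-differences. *Review of Economic Studies* 85, 999–1028.

D'Haultfœuille, X., S. Hoderlein and Y. Sasaki (2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. *Journal of Econometrics* 234, 664–690.

Fricke, H. (2017). Identification based on difference-in-differences approaches with multiple treatments. *Oxford Bulletin of Economics and Statistics* 79, 426–433.

Mandel, J. (1961). Non-additivity in two-way analysis of variance. *Journal of the American Statistical Association* 56, 878–888.

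Matthes, C., N. Nagasaka and F. Schwartzman (2025). Estimating the missing intercept. Federal Reserve Bank of Richmond Working Paper 25-12.

Mealli, F. and J. Viviens (2026). Difference-in-differences in the presence of unknown interference. arXiv:2512.21176.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics* 7, 307–330.

Politis, D. N. and J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics* 22, 2031–2050.

Shahn, Z. and L. Hatfield (2024). Generalizing difference-in-differences to non-canonical settings: Identifying an array of estimands. arXiv:2408.16039.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wolf, C. K. (2023). The missing intercept: A demand equivalence approach. *American Economic Review* 113, 2232–2269.

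Xu, Y., A. Zhao and P. Ding (2026). Factorial difference-in-differences. *Journal of the American Statistical Association*. arXiv:2407.11937.

Zhang, J., T. Qin and Y. Xu (2026). Triple differences in political science: Effect modification, causal moderation, and negative control. arXiv:2612.34049.

---

# Supplementary Materials

## A1 Proofs

### A1.1 Two lemmas

Lemma A1 below builds observationally equivalent models.

**Lemma A1.** Suppose the data come from a model satisfying Assumptions 1–2. Take any $\theta\in\mathbb R^d$ and any coupling $\pi$ of $P_0$ and $P_1$. There is a model with the same observed distribution that satisfies Assumptions 1–2 with trend $\theta$, in which $G_i$ is independent of all potential outcomes and $(\theta+\tau_i(0),\theta+\tau_i(1))\sim\pi$.

*Proof.* Let $O_i$ collect all observed outcomes of unit $i$. In the original model, let $K_g(\cdot\mid x)$ be the law of $O_i$ given $G_i=g$ and $c+\tau_i(g)=x$. Draw $(X_0,X_1)\sim\pi$, then draw $O(g)\sim K_g(\cdot\mid X_g)$ for each $g$. Draw $G$ independently with probabilities $p_g$.

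Let $O(g)$ be the outcomes under $(g,1)$. Define the outcomes under $(g,0)$ by subtracting $X_g-\theta$ from the post-event outcome and leaving the rest unchanged. Then $\tau(g)=X_g-\theta$ and
$$\Delta Y(g,0)=\theta+\{\Delta Y(g,1)-X_g\}.$$
The pair $(O(g),X_g)$ has the original law of $(O_i,c+\tau_i(g))$ given $G_i=g$. So the observed distribution is unchanged. For the same reason, the term in braces has mean zero, is independent of $X_g$, and has the original noise law. ∎

Under Assumptions 3–4, let $(T_0,T_1)$ have the law of $(\tau_i(0),\tau_i(1))$ given $G_i=1$. Assumption 4 gives $c+T_g\sim P_g$ for both $g$. Assumption 3 lets us write
$$T_g=R_gU,\qquad 0\le R_0\le R_1,\qquad\|U\|=1 .$$
The moderated units are those with $R_0<R_1$. For $s>0$, define
$$H(s)=\mathbb E\Big[\frac{R_1-R_0}{(R_0+s)(R_1+s)}\,(I-UU^\top)\Big].$$

**Lemma A2.** Under Assumptions 1, 3 and 4, $Q(c)=\mathcal W=\mathbb E[R_1-R_0]$. For every $v\neq0$,
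$$\mathcal W-Q(c+v)\ge\tfrac12\,v^\top H(\|v\|)\,v. \tag{A1}$$

*Proof.* The first claim follows from
$$Q(c)\le\mathcal W\le\mathbb E\|T_1-T_0\|=\mathbb E[R_1-R_0]=Q(c).$$

Fix $U$. Put $b^2=v^\top(I-UU^\top)v$ and $f(s)=\|sU-v\|=\{(s-U^\top v)^2+b^2\}^{1/2}$. Wherever $f>0$, we have $|f'|\le1$ and $1-f'^2=b^2/f^2$. So for almost every $s\ge0$,
$$1-f'(s)\ge\frac{1-f'(s)^2}{2}\ge\frac{b^2}{2(s+\|v\|)^2}.$$
Integrate from $R_0$ to $R_1$ and take expectations. Since $Q(c+v)=\mathbb E[f(R_1)-f(R_0)]$, this gives (A1). ∎

### A1.2 Proofs for Section 4

**Proof of Theorem 1.** (i) The data determine $Q$ and $\mathcal W$. By Lemma A2, every $\theta\in\Theta$ satisfies $Q(\theta)=\mathcal W$.

For the converse, note that every coupling satisfies
$$\mathbb E\big[\|X_0-\theta\|+\|X_1-X_0\|-\|X_1-\theta\|\big]=\mathbb E\|X_1-X_0\|-Q(\theta). \tag{A2}$$
If $Q(\theta)=\mathcal W$, the right side is zero for an optimal coupling. The integrand on the left is nonnegative, so it vanishes almost surely. Hence $X_0$ lies on the segment from $\theta$ to $X_1$. Lemma A1 now gives a model satisfying Assumptions 1–4 with trend $\theta$.

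(ii) Write $\mu=P_1-P_0$. Unmoderated units cancel from this difference, so for Borel sets $B$,
$$\mu(B)=\mathbb E\big[1\{R_0<R_1\}\,\big(1\{c+T_1\in B\}-1\{c+T_0\in B\}\big)\big].$$
If $U$ is almost surely parallel to some $v\neq0$ on $\{R_0<R_1\}$, then $\mu$ is concentrated on $c+\mathbb Rv$. Therefore, if $\mu$ is not concentrated on a line, $H(s)$ is positive definite for all $s>0$. By (A1), $c$ is then the unique maximizer of $Q$. The law of the effects in group $g$ is $P_g$ shifted by $-c$.

It remains to prove the other direction of the last claim. If $\mu=0$, then $\mathbb E[R_1-R_0]=\mathcal W=0$, and almost no unit in group 1 is moderated. Suppose instead that $\mu\ne0$ is concentrated on a line $\ell$ with direction $v$.

We first show that $c\in\ell$. If not, then $0=\mu(\{c\})=-\mathbb P(R_0=0<R_1)$. For a Borel set $B\subset\ell$, consider the cone $\{c+s(x-c):x\in B,\ s>0\}$. Almost surely it contains both or neither of $c+T_0$ and $c+T_1$, so it has $\mu$-measure zero. It meets $\ell$ exactly in $B$. Thus $\mu(B)=0$ for all $B$, a contradiction.

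Since $c\in\ell$,
$$0=\int\operatorname{dist}(x,\ell)\,d\mu(x)=\mathbb E[(R_1-R_0)\operatorname{dist}(U,\mathbb Rv)].$$
So $U$ is almost surely parallel to $v$ on $\{R_0<R_1\}$.

(iii) If $\mu=0$, then $Q\equiv0=\mathcal W$, and part (i) gives $\Theta=\mathbb R^d$. Otherwise, the preceding argument shows that $c=x_0+s_cv$ for some $s_c$, and that $U=\pm v$ on $\{R_0<R_1\}$. This event has positive probability, so (A1) excludes every point off the line.

On the line, Fubini's theorem gives
$$Q(x_0+sv)=\int\operatorname{sign}(y-s)D(y)\,dy\le\int|D(y)|\,dy .$$
Attenuation gives $D\le0$ to the left of $s_c$ and $D\ge0$ to its right. Equality therefore holds at $s_c$, and $\mathcal W=\int|D|$. It follows that $x_0+sv\in\Theta$ if and only if $D\le0$ almost everywhere to the left of $s$ and $D\ge0$ almost everywhere to its right. Since $D$ is right-continuous, this is the stated interval. ∎

**Proof of Remark 1.** Reversing the labels replaces $Q$ by $-Q$. If $-Q(\theta)=\mathcal W=\mathbb E\|T_1-T_0\|$, then $c+T_1$ almost surely lies between $c+T_0$ and $\theta$. On $\{R_0<R_1\}$ this gives $\theta-c=sU$ with $s\ge R_1>0$. So $U$ is constant on that event, which is impossible in case (ii). ∎

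**Proof of Theorem 2.** By Assumption 5(i), the law of $\tau_i(g)$ given $G_i=g$ has the same null sets as its unconditional law. Hence
$$M_g(u)=u^\top c+m_g(u),\qquad m_g(u)=\operatorname{ess\,inf}u^\top\tau_i(g).$$

If $m_1(u)\le0$, then $u^\top\tau_i(0)\ge A_im_1(u)\ge m_1(u)$ almost surely, so $u\notin\mathcal C$.

If $m_1(u)>0$, choose $b>m_1(u)$ with $\bar ab<m_1(u)$. By Assumption 5(iii), the event $\{u^\top\tau_i(1)<b,\ A_i\le\bar a\}$ has positive probability. On it, $u^\top\tau_i(0)\le\bar ab<m_1(u)$, so $u\in\mathcal C$.

Thus $\mathcal C=\{u:m_1(u)>0\}$. By Assumption 5(ii), $m_1$ is continuous and $\mathcal C$ is open and nonempty. Hence $m_1=0$ on $\partial\mathcal C$, and $c$ solves the stated equations.

Suppose $c+v$ also solves them, with $v\ne0$. Then $\partial\mathcal C\subset\{u:u^\top v=0\}$. The two open half-spaces bounded by this hyperplane are connected and miss $\partial\mathcal C$. Each is therefore contained in $\mathcal C$ or disjoint from it. As $\mathcal C$ is open and nonempty, it contains one of them, say $\{u:u^\top v>0\}$.

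Every $x$ in the support of $\tau_i(1)$ then satisfies $u^\top x>0$ whenever $u^\top v>0$. This forces $x$ to be a positive multiple of $v$, contradicting Assumption 5(ii). ∎

**Proof of Corollary 1.** Write $\tau_i=\tau_i(G_i)$. Since $A_i>0$, we have $U_i=\tau_i/\|\tau_i\|$, so the law of $(G_i,\tau_i,U_i)$ is identified. Assumption 5(i) gives $0<\mathbb P(G_i=1\mid U_i)<1$. Under (a),
$$\tau_{\rm cm}=\mathbb E\big\{\mathbb E[\tau_i\mid G_i=1,U_i]-\mathbb E[\tau_i\mid G_i=0,U_i]\big\}.$$

Under (b), let $s_g(U_i)$ be the conditional essential supremum of $\|\tau_i\|$ given $U_i$ and $G_i=g$. By Assumption 5(i), it equals that of $\|\tau_i(g)\|$ given $U_i$ alone. By Assumption 5(ii), $0<s_1(U_i)<\infty$. Hence $a(U_i)=s_0(U_i)/s_1(U_i)$ is identified, and
$$\tau_{\rm cm}=\mathbb E\big[\{1-a(U_i)\}\{G_i+(1-G_i)/a(U_i)\}\,\tau_i\big].\qquad∎$$

**Proof of Proposition 1.** (i) Take zero noise. By Lemma A1, it suffices to find $P_0$ and $P_1$, with difference not concentrated on a line, and two *feasible* trends. Here $\theta$ is feasible if some coupling has $(X_0-\theta,X_1-\theta)\in\mathcal R$ almost surely. Let $e_1,e_2$ be coordinate vectors, and let $(x,y)\in\mathcal R$ violate attenuation. There are three cases.

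*Case 1: $x$ and $y$ are linearly independent.* Then $\mathcal R$ contains all linearly independent pairs. Let $X_1$ be uniform on $\{e_1,e_2\}$, and let $X_0=X_1/2$. Every $\theta$ outside $\mathbb Re_1\cup\mathbb Re_2$ is feasible.

*Case 2: $y=0\ne x$.* Then $\mathcal R$ contains all pairs $(z,0)$, $(0,z)$ and $(z,z)$. Take $\theta\ne\theta'$ and finitely supported laws $\nu_0,\nu_1$ whose difference is not concentrated on a line. Let $P_g$ be the equal mixture of $\nu_g$ and the point masses at $\theta$ and $\theta'$. Couple $\nu_0$ with $\theta$, $\theta$ with $\nu_1$, and $\theta'$ with itself. This makes $\theta$ feasible, and $\theta'$ is feasible by symmetry.

*Case 3: $x=ay$ with $y\neq0$ and $a\notin[0,1]$.* Then $\mathcal R$ contains $(az,z)$ for all $z$. Put $b=a/(2a-1)$, which lies in $(0,1)$. Let $P_1$ be uniform on $\{e_1,e_2\}$ and $P_0$ uniform on $\{ae_1,be_2\}$. These four points are distinct and not collinear, and $0$ is feasible. So is $\theta=\frac{a}{a-1}(e_2-e_1)\neq0$. Indeed, $b/(1-b)=a/(a-1)$ gives
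$$be_2-\theta=b(e_1-\theta),\qquad ae_1-\theta=a(e_2-\theta).$$

(ii) Let $V$ and $V'$ be independent and uniform on $[1,2]^d$. Randomize $G$, and set all pre-event outcomes to zero. Compare the two models
$$\Delta Y(g,0)=V'/2,\qquad\tau(1)=V,\qquad A=1/4;$$
$$\Delta Y(g,0)=0,\qquad\tau(1)=V+V'/2,\qquad A=1/2 .$$
In group 1, both give $\Delta Y=V+V'/2$. In group 0, they give $V/4+V'/2$ and $V/2+V'/4$, which have the same law. The trends are $\mathbb E[V']/2\neq0$ and $0$. ∎

### A1.3 Proof of Theorem 3

*Step 1: the population criterion.* By Fourier inversion,
$$Q_\rho(\theta):=\int e^{-\iota t^\top\theta}(\chi_1-\chi_0)\,w\,dt=\mathbb E[\rho(c+T_1-\theta)-\rho(c+T_0-\theta)].$$
Since $\rho(x)-\rho(y)\le\big|\|x\|-\|y\|\big|\le\|x-y\|$, we have $Q_\rho\le\mathcal W$. Assumption 6 gives equality at $c$.

Because $k'>-1$, the equality $\rho(x)-\rho(y)=\|x-y\|$ implies $\|x\|-\|y\|=\|x-y\|$. So $Q_\rho(\theta)=\mathcal W$ implies $Q(\theta)=\mathcal W$, and then $\theta=c$ by Theorem 1. The function $Q_\rho$ is smooth and vanishes at infinity, and $\mathcal W>0$. Its supremum outside any neighborhood of $c$ is therefore strictly less than $\mathcal W$.

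For a unit vector $u$ and $r\in[r_{\min},r_{\max}]$, we have $\nabla^2\rho(ru)=(I-uu^\top)/r$. Thus $\nabla Q_\rho(c)=0$ and $\nabla^2Q_\rho(c)=-H$, where
$$H=\mathbb E\big[1\{R_0<R_1\}(R_0^{-1}-R_1^{-1})(I-UU^\top)\big]. \tag{A3}$$
This matrix dominates $H(1)$, so it is positive definite.

*Step 2: linearizing the ratio.* Fix $g$ and a point $t$ with $\varphi_g(t)\ne0$, and drop them from the notation. Put
$$z=\frac{|\hat\psi-\psi|+|\hat\varphi-\varphi|}{|\varphi|},\qquad L=\frac{\hat\psi-\chi\hat\varphi}{\varphi}.$$
Since $\psi=\chi\varphi$ and $|\chi|\le1$, we have $|L|\le z$.

If $z\le1/4$, then $|\hat\varphi|\ge\frac34|\varphi|$ and $|\hat\psi|\le\frac54|\varphi|<2|\hat\varphi|$. So $\hat\chi-\chi=L\varphi/\hat\varphi$, which gives $|\hat\chi-\chi|\le\frac43z$ and $|\hat\chi-\chi-L|\le\frac43z^2$. If $z>1/4$, we use $|\hat\chi-\chi|\le3$. In both cases,
$$|\hat\chi-\chi|\le\min(3,12z),\qquad|\hat\chi-\chi-L|\le52z^2. \tag{A4}$$

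Condition on the group labels. The group sizes satisfy $n_g/n\to p_g$ almost surely. Let $\tilde\varphi$ and $\bar\epsilon$ be the empirical characteristic function and the sample mean of the $\epsilon_i^{\rm p}$ in group $g$, so that $\hat\varphi=e^{-\iota t^\top\bar\epsilon}\tilde\varphi$. We have
$$\mathbb E|\hat\psi-\psi|^2\le n_g^{-1},\qquad\mathbb E|\tilde\varphi-\varphi|^2\le n_g^{-1},\qquad\mathbb E\|\bar\epsilon\|^2\le Cn_g^{-1},$$
where $C$ denotes a constant free of $t$ and $n$. Therefore
$$\mathbb E z^2\le\frac{C(1+\|t\|)^2}{n_g|\varphi|^2}. \tag{A5}$$

*Step 3: part (i).* Dominated convergence gives $a_n\to0$. For $j=0,1,2$, (A4), (A5) and Markov's inequality give
$$\sup_\theta\|\nabla^j(\hat Q-Q_\rho)(\theta)\|\le\sum_g\int\|t\|^j|w|\,|\hat\chi_g-\chi_g|\,dt=O_p(a_n).$$
By Step 1, a maximizer of $\hat Q$ exists with probability tending to one, and $\hat c\to c$ in probability. Expanding $\nabla\hat Q(\hat c)=0$ around $c$ yields
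$$\hat c-c=\{H+o_p(1)\}^{-1}\nabla(\hat Q-Q_\rho)(c)=O_p(a_n).$$

For Gaussian noise, $|\varphi_g|\ge n^{-1/4}$ on a ball of radius proportional to $\sqrt{\log n}$. Splitting the integral in $a_n$ at this ball gives $a_n=O((\log n)^{-m})$ for every $m$.

*Step 4: part (ii).* With $s=t^\top\bar\epsilon$, we have
$$|\hat\varphi-\tilde\varphi+\iota s\varphi|\le s^2/2+|s|\,|\tilde\varphi-\varphi|,$$
whose mean is at most $C(1+\|t\|)^2/n_g$. For a unit in group $g$, define
$$\ell_i(t)=\frac{e^{\iota t^\top\Delta Y_i}-\chi_g(t)e^{\iota t^\top\epsilon_i^{\rm p}}}{\varphi_g(t)}+\iota\chi_g(t)\,t^\top\epsilon_i^{\rm p},\qquad
\xi_i=-\iota\int t\,e^{-\iota t^\top c}\,\ell_i(t)\,w(t)\,dt. \tag{A6}$$
Combining the last bound with (A4) and (A5),
$$\mathbb E\Big|\hat\chi_g-\chi_g-n_g^{-1}\sum_{i:G_i=g}\ell_i\Big|\le\frac{C(1+\|t\|)^2}{n_g|\varphi_g|^2}.$$
Multiply by $\|t\|\,|w(t)|$ and integrate. The condition in (ii) gives
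$$\nabla(\hat Q-Q_\rho)(c)=\bar\xi_1-\bar\xi_0+O_p(n^{-1}),$$
where $\bar\xi_g$ is the mean of $\xi_i$ in group $g$.

Each $\xi_i$ is real by conjugate symmetry, has mean zero given $G_i$, and satisfies $\|\xi_i\|\le C(1+\|\epsilon_i^{\rm p}\|)$. Hence
$$\hat c-c=H^{-1}(\bar\xi_1-\bar\xi_0)+o_p(n^{-1/2}).$$
The central limit theorem, applied jointly with the sample means of $\Delta Y_i$, completes the proof. ∎

### A1.4 Proofs for Section 6

**Proof of Proposition 2.** (i) Identity (A2) holds in any norm. Under Assumption 4, the law of $(c+\tau_i(0),c+\tau_i(1))$ given $G_i=1$ is a coupling of $P_0$ and $P_1$. So (4) implies $\mathcal W-Q(c)\le\delta$. Conversely, if $\theta\in\Theta_\delta$, apply Lemma A1 with an optimal coupling. By (A2), the resulting model satisfies (4).

(ii) Since $U$ is not constant on $\{R_0<R_1\}$,
$$\|\tau_{\rm did}\|=\|\mathbb E[(R_1-R_0)U]\|<\mathbb E[R_1-R_0]=\mathcal W .$$
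For a unit vector $u$ and $s>0$,
$$0\le\|x+su\|-s-u^\top x\le\min\{2\|x\|,\ \|x\|^2/(2s)\}.$$
By dominated convergence, $Q(-su)\to u^\top\tau_{\rm did}$ as $s\to\infty$, uniformly in $u$. So $\Theta_\delta$ is bounded for $\delta<\mathcal W-\|\tau_{\rm did}\|$.

For all small $\delta$, the set $\Theta_\delta$ thus lies within a fixed distance $K$ of $c$. The matrix $H(s)$ decreases in $s$, so (A1) gives $\|\theta-c\|^2\le2\delta/\lambda_{\min}\{H(K)\}$ for every $\theta\in\Theta_\delta$. ∎

**Proof of Proposition 3.** Condition on $G_i=g$, fix $t$, and write $X=c+\tau_i(g)$.

(a) Let $v=t^\top\Sigma(\Lambda_i)t/2$. Define the finite complex measure $\nu(B)=\mathbb E[e^{\iota t^\top X}1\{v\in B\}]$ on $[0,\infty)$. For real $\lambda$,
$$\mathbb E\exp\{\iota t^\top(\Delta Y_i+\lambda\epsilon_i^{{\rm p},1})\}=\int e^{-(1+\lambda^2)s}\,d\nu(s).$$
The data therefore determine the Laplace transform of $\nu$ on $[1,\infty)$. This determines $\nu$, and hence its total mass $\chi_g(t)$.

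(b) Let $\zeta=\mathbb E[e^{\iota t^\top\epsilon_i}\mid\Lambda_i]$. Define $\nu(B)=\mathbb E[e^{\iota t^\top X}1\{\zeta\in B\}]$ on the closed unit disc. For integers $j,m\ge0$,
$$\mathbb E\exp\Big\{\iota t^\top\Big(\Delta Y_i+\sum_{l=1}^{j}\epsilon_i^{{\rm p},l}-\sum_{l=j+1}^{j+m}\epsilon_i^{{\rm p},l}\Big)\Big\}=\int z^{j}\bar z^{m}\,z\,d\nu(z).$$
By the Stone–Weierstrass theorem, these moments determine the measure $z\,d\nu(z)$. Since $\zeta\ne0$, they determine $\nu$, and hence $\chi_g(t)$.

The point identification results use Assumption 2 only to identify $P_0$ and $P_1$, which proves the last claim. ∎
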